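\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A Pigeonhole Proof of Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mannor and Stoltz that
$\e$--calibrated forecasters exist for any finite number of outcomes, any norm,
and any $\e$--grid. The forecaster maps each candidate forecast to the rounded
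frequency of the outcomes that followed it in the past, and draws uniformly from
a cycle of this map. That a map of a finite set into itself has a cycle takes
the place of approachability, of the minimax theorem, and of the existence of
stationary distributions. The same proof yields a calibrated forecaster, with no
doubling trick.
\end{abstract}

\section{Motivation.}

A forecaster is calibrated if, over the rounds in which it announces a given
distribution, the outcomes occur with about the announced frequencies. It would
therefore like to announce, at each round, a forecast that agrees with the
average outcome observed when that same forecast was used before. Foster and
Hart~\cite[Section~5]{FoHa23} point out the obstacle:
\begin{quote}
{\small However, this requires a fixed point of the function [\ldots], which of
course need not exist in general.}
\end{quote}
Most proofs of calibration for more than two outcomes get around it by calling on
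an existence theorem. The approach of Foster and Vohra~\cite{FoVo98} needs a
stationary distribution of a Markov chain. Hart~\cite{Ha22} and Foster and
Hart~\cite{FoHa21,FoHa23} use the minimax theorem. Mannor and
Stoltz~\cite{MaSt10}, extending Foster~\cite{Fo99}, use Blackwell's
approachability theorem~\cite{Bla56}, which itself rests on the minimax theorem.

This note shows that no such theorem is needed. A map of a finite set into itself
may have no fixed point, but it has a cycle, and a cycle is enough. If the
forecast is drawn uniformly from a cycle of the map that corrects forecasts, then
the forecast and its correction have the same law, and hence the same expected
loss whatever the outcome. On the other hand, the correction improves the
cumulative quadratic loss by essentially the squared calibration error. This
error must then be small.

The second fact is the ``calibeating'' observation of Foster and
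Hart~\cite{FoHa23}, and we reprove it in one line. What we add is the use of a
cycle, on an auxiliary grid kept separate from the grid of announced forecasts.
Section~\ref{sec:comp} compares the argument with earlier ones.

\section{Setup and definitions.}

Let $\cA$ be a finite set of $A$ outcomes, let $\cP \subset \R^A$ be the set of
probability distributions over $\cA$, and let $\delta_a \in \cP$ be the Dirac mass
at $a$. Errors are measured in an arbitrary norm $\|\cdot\|$ on $\R^A$. We write
$|\cdot|$ for the Euclidean norm and fix $c$ such that
$\|\cdot\| \leq c\,|\cdot|$. The Euclidean diameter of $\cP$ is at most
$\sqrt{2}$, and $2\sqrt{2} \leq 3$, so that for all $x,y,z \in \cP$,
\begin{equation}
\label{eq:lip}
|x-y|^2 \leq 2 \qquad \text{and} \qquad |x-y|^2 - |x-z|^2 \leq 3\,|y-z|~.
\end{equation}

At each round $t = 1,2,\ldots$, the forecaster announces $P_t \in \cP$ and Nature
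picks $a_t \in \cA$. Both may randomize and use the whole past $\cF_{t-1}$, in
which we include the earlier random draws of the forecaster. The moves are
simultaneous: given $\cF_{t-1}$, the forecaster's draw at round $t$ is independent
of $a_t$.

An $\e$--grid is a family $\bp_1,\ldots,\bp_{N_\e} \in \cP$ such that each
$\bq \in \cP$ can be assigned an index $k(\bq)$ with
$\|\bp_{k(\bq)} - \bq\| \leq \e$. Following~\cite{MaSt10}, a forecaster that
announces grid points $P_t = \bp_{K_t}$ is \emph{$\e$--calibrated} if, against
every strategy of Nature,
\begin{equation}
\label{def:epscal}
\limsup_{T \to \infty} \ \sum_{k=1}^{N_\e}
\left\| \frac{1}{T} \sum_{t=1}^T \ind_{\{K_t = k\}} \bigl(\bp_k - \delta_{a_t}\bigr) \right\|
\leq \e \qquad \text{a.s.}
\end{equation}
A forecaster is \emph{(uniformly) calibrated} if, against every strategy of Nature,
\begin{equation}
\label{def:cal}
\sup_{B \subset \cP \text{ Borel}}
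\left\| \frac{1}{T} \sum_{t=1}^T \ind_{\{P_t \in B\}} \bigl(P_t - \delta_{a_t}\bigr) \right\|
\longrightarrow 0 \qquad \text{a.s.}
\end{equation}

\section{A combinatorial construction of $\e$--calibrated forecasters.}

We state the one tool we need, deduce the main result from it, and then count the
operations the forecaster performs.

\subsection{Statement of the cycle lemma.}

\begin{lemma}
\label{lem:cycle}
Let $\sigma$ map a nonempty finite set into itself. There is a nonempty subset
$Z$, called a cycle of $\sigma$, such that if $X$ is uniformly distributed on $Z$,
then so is $\sigma(X)$.
\end{lemma}

\begin{proof}
Iterate $\sigma$ from any point until some point $z$ is visited twice. Then
$\sigma$ permutes the set $Z = \{z, \sigma(z), \sigma(\sigma(z)), \ldots\}$.
\end{proof}

\subsection{Application to $\e$--calibration.}

\begin{theorem}[the main theorem of Mannor and Stoltz~\cite{MaSt10}]
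\label{th:main}
For every norm, every $\e > 0$, and every $\e$--grid, there is an
$\e$--calibrated forecaster all of whose forecasts belong to this grid.
\end{theorem}

\paragraph{The forecaster.}
Let $Q_t$ consist of the first $\lfloor \sqrt{t} \rfloor$ terms of a fixed dense
sequence in $\cP$. By compactness, the Euclidean covering radius
$h_t = \max_{x \in \cP} \min_{\bq \in Q_t} |x - \bq|$ tends to $0$. The forecaster
draws auxiliary points $X_t \in Q_t$. Let $n_t(\bq)$ be the number of rounds
$s \leq t$ with $X_s = \bq$, and let $\rho_t(\bq) \in \cP$ be the average of
$\delta_{a_s}$ over these rounds, with $\rho_t(\bq) = \bq$ if there are none. At
round $t$, breaking all ties by a fixed rule:
\begin{enumerate}
\item for each $\bq \in Q_t$, let $\sigma_t(\bq)$ be a point of $Q_t$ nearest to
$\rho_{t-1}(\bq)$ for $|\cdot|$;
\item draw $X_t$ uniformly from a cycle of $\sigma_t$, and announce $\bp_{K_t}$,
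where $K_t = k(X_t)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Given $\cF_{t-1}$ and $a_t$, the points $X_t$ and $\sigma_t(X_t)$ have the same
law, by Lemma~\ref{lem:cycle}. Hence the variables
\[
D_t = |\delta_{a_t} - X_t|^2 - |\delta_{a_t} - \sigma_t(X_t)|^2 \ \in [-2,2]
\]
are martingale differences, and $D_1 + \cdots + D_T = o(T)$ a.s.\ by the law of
large numbers.\footnote{For completeness: the $D_t$ are orthogonal, so
$S_T = D_1 + \cdots + D_T$ satisfies $\E S_T^2 \leq 4T$. Thus
$\sum_j (S_{j^2}/j^2)^2$ has finite expectation and $S_{j^2}/j^2 \to 0$ a.s.
Finally, $|S_T - S_{j^2}| \leq 4j$ when $j^2 \leq T < (j+1)^2$.}

Let $\Phi_t = \sum_{\bq} n_t(\bq)\,|\rho_t(\bq) - \bq|^2$, so that $\Phi_0 = 0$.
Round $t$ changes only the term $\bq = X_t$. With $n = n_t(X_t)$,
$u = \rho_{t-1}(X_t) - X_t$, and $v = \delta_{a_t} - X_t$,
\[
\Phi_t - \Phi_{t-1}
= \frac{|(n-1)u + v|^2}{n} - (n-1)|u|^2
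= |v|^2 - |v-u|^2 + \frac{|v-u|^2}{n}
\leq D_t + 3h_t + \frac{2}{n}~.
\]
The second equality comes from expanding the squares. The inequality
is~\eqref{eq:lip}, since $v - u = \delta_{a_t} - \rho_{t-1}(X_t)$ and
$\sigma_t(X_t)$ is within $h_t$ of $\rho_{t-1}(X_t)$. At the successive visits to
any one point of $Q_T$, the count $n$ takes the values $1,2,\ldots$; therefore
\begin{equation}
\label{eq:Phi}
\Phi_T \leq \sum_{t=1}^T D_t + 3 \sum_{t=1}^T h_t + 2\,(\# Q_T)(1 + \ln T) = o(T)
\qquad \text{a.s.}
\end{equation}
Finally, $\|\bp_{K_t} - X_t\| \leq \e$ and $K_t$ is a fixed function of $X_t$. The
triangle and Cauchy--Schwarz inequalities give
\[
\sum_{k=1}^{N_\e}
\left\| \frac{1}{T} \sum_{t=1}^T \ind_{\{K_t = k\}} \bigl(\bp_k - \delta_{a_t}\bigr) \right\|
\leq \e + \sum_{\bq} \frac{n_T(\bq)}{T}\, \|\bq - \rho_T(\bq)\|
\leq \e + c \sqrt{\frac{\Phi_T}{T}}~,
\]
and \eqref{def:epscal} follows.
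\end{proof}

\subsection{Computation of the forecaster.}

From one round to the next, only one average $\rho(\bq)$ changes and at most one
point joins the auxiliary grid. Updating $\sigma$ thus takes $O(\# Q_t)$ distance
computations, and following $\sigma$ finds a cycle in at most $\# Q_t$ steps. There
is no linear program or linear system to solve. The proof only requires nested
sets $Q_t$ with $h_t \to 0$ and $(\# Q_t) \ln t = o(t)$, so they may grow as slowly
as one wishes.

\begin{remark}
Deterministic forecasters cannot be calibrated (Oakes~\cite{Oa85}). Here the
forecaster randomizes only when the cycle it has found is not a fixed point.
\end{remark}

\section{Rates of convergence and calibrated forecasters.}

The proof of Theorem~\ref{th:main} is complete. In this section we recover the
further results of~\cite[Section~4]{MaSt10} from the same lemma, and then discuss
earlier proofs. We assume $A \geq 2$.

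\subsection{Rates of convergence.}

Take for $Q_t$ the distributions whose coordinates are multiples of $1/m_t$, where
$m_t$ is the largest power of $2$ not exceeding $t^{1/A}$. Then
$h_t \leq \sqrt{A}/m_t$ and $\# Q_t \leq (m_t+1)^{A-1}$, so the inequality
in~\eqref{eq:Phi} gives
$\E \sqrt{\Phi_T/T} = O\bigl(T^{-1/(2A)} \sqrt{\ln T}\bigr)$. This is slower than
the rates of~\cite{MaSt10}. To match them, we take a cycle of a different map. The
potential below comes from forecast hedging~\cite{FoHa21} (see also Farina and
Perdomo~\cite{FaPe26}), and the map is a projected gradient step as in
Zinkevich~\cite{Zi03}.

\begin{proposition}
\label{prop:rates}
Fix an $\e_t$--grid for each round $t$, and let $M_T$ be the number of points in
the union of the first $T$ grids. There is a forecaster, with $P_t$ in the $t$--th
grid, such that for every strategy of Nature, every $T$, and every
$\eta \in (0,1)$, with probability at least $1 - \eta$,
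\[
\sum_{\bp}
\left\| \frac{1}{T} \sum_{t=1}^T \ind_{\{P_t = \bp\}} \bigl(\bp - \delta_{a_t}\bigr) \right\|
\leq \frac{1}{T} \sum_{t=1}^T \e_t
+ c \sqrt{\frac{8 M_T \bigl(2 + \ln(1/\eta)\bigr)}{T}}~.
\]
\end{proposition}

\begin{proof}
Let $\pi_t(\bq)$ be a point of the $t$--th grid with
$\|\pi_t(\bq) - \bq\| \leq \e_t$. The forecaster announces $P_t = \pi_t(X_t)$ and
keeps track of
\[
G_t(\bp) = \sum_{s=1}^t \ind_{\{P_s = \bp\}} \bigl(\delta_{a_s} - X_s\bigr)
\qquad \text{and} \qquad V_t = \sum_{\bp} |G_t(\bp)|^2~.
\]
To define $X_t$, take a finite $Q_t \subset \cP$ with $h_t \leq 1/t^2$, and let
$\Pi$ be the Euclidean projection onto $\cP$. For $\bq \in Q_t$, put
$g_t(\bq) = G_{t-1}(\pi_t(\bq))$ and let $\sigma_t(\bq)$ be a point of $Q_t$
nearest to $\Pi\bigl(\bq + g_t(\bq)/t^2\bigr)$. Draw $X_t$ uniformly from a cycle of
$\sigma_t$, and define $D_t$ as before.

As $\Pi$ does not increase the distance to $\delta_{a_t}$,
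inequality~\eqref{eq:lip} gives
\[
|\delta_{a_t} - \sigma_t(X_t)|^2 \leq
\bigl|\delta_{a_t} - X_t - g_t(X_t)/t^2\bigr|^2 + 3/t^2~.
\]
Set $W_t = 2\, g_t(X_t) \cdot (\delta_{a_t} - X_t)$. Expanding the square and using
$|g_t(X_t)|^2 \leq 2t^2$, we get $W_t \leq t^2 D_t + 5$. Thus
$\E[W_t \mid \cF_{t-1}] \leq 5$ by Lemma~\ref{lem:cycle}. Moreover,
$V_t \leq V_{t-1} + W_t + 2$ and $W_t^2 \leq 8 V_{t-1}$.

Hoeffding's lemma~\cite{Ho63} states that
$\E e^{\lambda W} \leq \exp(\lambda \E W + \lambda^2 b^2/2)$ whenever
$|W| \leq b$. Applied conditionally, it gives, for $\lambda > 0$,
\[
\E\bigl[ e^{\lambda V_t} \bigm| \cF_{t-1} \bigr]
\leq \exp\bigl( 7\lambda + (\lambda + 4\lambda^2) V_{t-1} \bigr)~.
\]
The numbers $\lambda_t = 1/(4(T+t))$ satisfy
$\lambda_t + 4\lambda_t^2 \leq \lambda_{t-1}$. By induction,
$\E e^{V_T/(8T)} \leq e^{7(\lambda_1 + \cdots + \lambda_T)} \leq e^2$. By Markov's
inequality, $V_T \leq 8T\bigl(2 + \ln(1/\eta)\bigr)$ with probability at least
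$1-\eta$. To conclude, the triangle and Cauchy--Schwarz inequalities bound the
left-hand side of the statement by
$\bigl(\e_1 + \cdots + \e_T + c\sqrt{M_T V_T}\bigr)/T$.
\end{proof}

For a fixed $\e$--grid and the $\ell^1$--norm, we have $M_T = N_\e$ and
$c = \sqrt{A}$. For $\eta \leq 1/2$ the bound is then
$\e + O\bigl(\sqrt{A N_\e \ln(1/\eta)/T}\bigr)$, as in~\cite[Section~4.1]{MaSt10}.

\subsection{A calibrated forecaster.}

It suffices to omit the final rounding in the forecaster of
Theorem~\ref{th:main} and to announce $P_t = X_t$. The supremum
in~\eqref{def:cal} is then at most
\[
\sum_{\bq} \frac{n_T(\bq)}{T}\, \|\bq - \rho_T(\bq)\| \leq c \sqrt{\frac{\Phi_T}{T}}~,
\]
which tends to $0$ a.s.\ by~\eqref{eq:Phi}. The forecaster is never restarted.

For a faster rate, apply Proposition~\ref{prop:rates}, using throughout the rounds
$2^r \leq t < 2^{r+1}$ one grid of radius $2^{-r/(A+1)}$ with
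$O\bigl(2^{r(A-1)/(A+1)}\bigr)$ points. Then
$\e_1 + \cdots + \e_T = O\bigl(T^{A/(A+1)}\bigr)$ and
$M_T = O\bigl(T^{(A-1)/(A+1)}\bigr)$. With $\eta = 1/T^2$, the Borel--Cantelli
lemma shows that the supremum in~\eqref{def:cal} is, almost surely for all large
$T$, at most a constant times $T^{-1/(A+1)} \sqrt{\ln T}$. The constant depends
only on $A$ and the norm. This is the rate of~\cite[Section~4.2]{MaSt10}.

\subsection{Comparison to previous proofs.}
\label{sec:comp}

\subsubsection{Proofs based on the Brier score.}

The closest argument is that of Foster and Hart~\cite[Sections~3--5]{FoHa23}. The
quantity $\Phi_T/T$ is the quadratic calibration score that they use,
following~\cite{FoVo98}. Our identity for its increments is Welford's variance
update~\cite{We62}, and the harmonic sum in~\eqref{eq:Phi} appears in their
Proposition~1. They then obtain a stochastic fixed point of $\rho_{t-1}$ from the
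outgoing minimax theorem of~\cite{FoHa21}. Lemma~\ref{lem:cycle} removes this step.

Forecasters built on the reduction of Blum and Mansour~\cite{BlMa07}, such as those
of Fishelson et al.~\cite{FKO25} and Chen et al.~\cite{CHJL26}, attach a learner to
each grid point, round its recommendation to a distribution on the grid, and play
a stationary distribution of the resulting Markov chain. Ours can be seen as a
degenerate case of this scheme, in which the chain is deterministic and its
stationary distribution can be read off. A related way of avoiding fixed points,
by averaging over a long stretch of iterates of a map, was used for
$\Phi$--regret by Zhang et al.~\cite{ZAFS24}.

The cycle has a price. On a grid of radius $h$ it loses $O(h)$ per round, where the
minimax theorem or unbiased random rounding loses $O(h^2)$. This does not affect
Theorem~\ref{th:main}, because the radius of the auxiliary grid tends to $0$
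independently of $\e$.

\subsubsection{Other proofs.}

The proof in~\cite{MaSt10} is brief once Blackwell's theorem is granted. That
theorem comprises the minimax theorem, a projection argument with a quadratic
potential, and an almost-sure convergence argument. Hart's proof~\cite{Ha22}
applies the minimax theorem to the whole $T$--round game and adds a variance
estimate. It bounds the expected error at a fixed horizon, and a further step is
needed to reach~\eqref{def:epscal}. The explicit forecasters of Foster~\cite{Fo99}
and of Foster and Hart~\cite[Section~V]{FoHa21} are very simple, but they use the
order of the interval $[0,1]$ and are specific to two outcomes.

The forecasters of Peng~\cite{Pe25}, Fishelson et al.~\cite{FGMS25}, and Fishelson
and Mohri~\cite{FiMo26} also avoid fixed points, by mixing averages of past
outcomes over many time scales. Their analyses rely on a multiscale entropy or
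regret argument, or on the boundedness of the discrete Hilbert transform, followed
by a passage from announced distributions to sampled forecasts. In return they
need only polynomially many rounds in $A$ at fixed accuracy, which we do not
achieve.

{\small
\begin{thebibliography}{99}

\bibitem{Bla56} D.~Blackwell, \emph{An analog of the minimax theorem for vector
payoffs}, Pacific J. Math. \textbf{6} (1956), 1--8.

\bibitem{BlMa07} A.~Blum and Y.~Mansour, \emph{From external to internal regret},
J. Mach. Learn. Res. \textbf{8} (2007), 1307--1324.

\bibitem{CHJL26} Y.~Chen, Z.~Huang, M.~I. Jordan, and H.~Luo, \emph{Calibeating
made simple}, arXiv:2603.22167, 2026.

\bibitem{FaPe26} G.~Farina and J.~C. Perdomo, \emph{Defensive generation},
arXiv:2602.21390, 2026.

\bibitem{FGMS25} M.~Fishelson, N.~Golowich, M.~Mohri, and J.~Schneider,
\emph{High-dimensional calibration from swap regret}, arXiv:2505.21460, 2025.

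\bibitem{FKO25} M.~Fishelson, R.~Kleinberg, P.~Okoroafor, R.~Paes Leme,
J.~Schneider, and Y.~Teng, \emph{Full swap regret and discretized calibration},
arXiv:2502.09332, 2025.

\bibitem{FiMo26} M.~Fishelson and M.~Mohri, \emph{High-dimensional online
calibration from harmonic weights}, arXiv:2610.07740, 2026.

\bibitem{Fo99} D.~P. Foster, \emph{A proof of calibration via Blackwell's
approachability theorem}, Games Econom. Behav. \textbf{29} (1999), 73--78.

\bibitem{FoHa21} D.~P. Foster and S.~Hart, \emph{Forecast hedging and
calibration}, J. Political Economy \textbf{129} (2021), 3447--3490.

\bibitem{FoHa23} D.~P. Foster and S.~Hart, \emph{``Calibeating'': Beating
forecasters at their own game}, Theoretical Economics \textbf{18} (2023),
1441--1474. Numbering as in arXiv:2209.04892.

\bibitem{FoVo98} D.~P. Foster and R.~V. Vohra, \emph{Asymptotic calibration},
Biometrika \textbf{85} (1998), 379--390.

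\bibitem{Ha22} S.~Hart, \emph{Calibrated forecasts: The minimax proof}, in
Matching, Dynamics and Games for the Allocation of Resources, Springer, 2025,
153--159; arXiv:2209.05863.

\bibitem{Ho63} W.~Hoeffding, \emph{Probability inequalities for sums of bounded
random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{MaSt10} S.~Mannor and G.~Stoltz, \emph{A geometric proof of
calibration}, Math. Oper. Res. \textbf{35} (2010), 721--727; arXiv:0912.3604.

\bibitem{Oa85} D.~Oakes, \emph{Self-calibrating priors do not exist}, J. Amer.
Statist. Assoc. \textbf{80} (1985), 339.

\bibitem{Pe25} B.~Peng, \emph{High dimensional online calibration in polynomial
time}, arXiv:2504.09096, 2025.

\bibitem{We62} B.~P. Welford, \emph{Note on a method for calculating corrected
sums of squares and products}, Technometrics \textbf{4} (1962), 419--420.

\bibitem{ZAFS24} B.~H. Zhang, I.~Anagnostides, G.~Farina, and T.~Sandholm,
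\emph{Efficient $\Phi$-regret minimization with low-degree swap deviations in
extensive-form games}, Proceedings of NeurIPS, 2024.

\bibitem{Zi03} M.~Zinkevich, \emph{Online convex programming and generalized
infinitesimal gradient ascent}, Proceedings of ICML, 2003.

\end{thebibliography}
}

\end{document}
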